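# Covariate-assisted Sparse Tensor Completion: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a short proof of the recovery theorem of Ibriga and Sun for COSTCO, an alternating least squares method that completes a sparse tensor with the help of a covariate matrix. The theorem is false as stated. Already at rank two, no estimator attains its bound for the shared components, and its bound for the other components fails as well. We prove a corrected theorem for the algorithm with an added clipping step. At rank one, and at any rank when the matrix has small weight, we recover the announced rates with explicit corrections to the noise terms. In the remaining range, the announced shared rate holds for the distance to the span of the shared factors. One inequality covers all three tensor modes, and one union bound over polytopes covers all iterations.

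## 1 Introduction

Coupled tensor completion fills in a low-rank tensor using a covariate matrix that shares its factors along one mode. Ibriga and Sun (2023), cited below as [IS] with the numbering of the arXiv version, proposed COSTCO for this task. Their main result is Theorem 2, and their Theorem 1 is its dense, equal-weight version. In the notation of Section 3, it asserts that logarithmically many sweeps from a warm start give

$$\max_r\|a_r-a_r^*\|=O_p\left(\frac{\sqrt p\,\lambda^*_{\max}\|\mathcal E_T\|_{\langle s\rangle}+\sigma^*_{\max}\|\mathcal E_M\|_{\langle s\rangle}}{p\lambda_{\min}^{*2}+\sigma_{\min}^{*2}}\right),\tag{1}$$

$$\max_r\left\{\|b_r-b_r^*\|,\ \|c_r-c_r^*\|,\ \frac{|\lambda_r-\lambda_r^*|}{\lambda_r^*}\right\}=O_p\left(\frac{\|\mathcal E_T\|_{\langle s\rangle}}{\sqrt p\,\lambda^*_{\min}}\right).\tag{2}$$

**This theorem cannot be proved at full strength, because both conclusions are false.** Section 4.1 gives three short counterexamples. They force changes to the shared bound, the non-shared bound and the sampling condition.

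Our corrected theorems make further changes, each discussed where it appears. The main ones are that the iterates are clipped, the tensor noise is measured on the observed entries, and the signal-to-noise condition is quantitative and somewhat stronger.

The proof rests on two observations.

1. Testing the optimality condition of a least squares update against its own error bounds that error directly. No random denominator is inverted, and a non-shared update is simply a shared update with matrix weight zero.
2. Apart from the noise term, the sampling pattern meets the iterates only through entrywise products of two vectors. These products lie in polytopes with few vertices, so a single union bound controls every iteration.

The proof in [IS] uses twelve lemmas, including three separate contraction analyses. Our Theorem 1 uses three lemmas, and its only probabilistic input is the scalar Bernstein inequality.

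### 1.1 Related work and paper organization

**Tensor completion with side information:** The coupled least squares objective appears in Acar, Kolda and Dunlavy (2011). Yu and Xi (2020) and Li and Ng (2026) prove guarantees for other estimators. Li and Ng use the covariates only through a subspace, which agrees with our Theorem 2. We know of no earlier correction or second proof of the theorem of [IS].

**Tensor completion with theoretical guarantees:** The closest analysis is that of Jain and Oh (2014), from whom we take the rank-one updates and the plan of contracting the largest factor error. They draw fresh samples for each update and clip the starting point, following Jain, Netrapalli and Sanghavi (2013). Cai et al. (2019) avoid fresh samples for gradient descent through a leave-one-out analysis.

**Sources of our tools:** Uniform control of an incoherent neighborhood is used by Keshavan, Montanari and Oh (2010) for matrices and by Yuan and Zhang (2016) for tensors. Clipping at every step is a standard device; see Li and Ng (2026). Lemma 3 is a discrepancy bound extended by convexity, in the spirit of Harris and Zhu (2019). Truncated updates come from Sun et al. (2017). Lemma 4(a) applies an argument of Gittens and Tropp (2009) twice.

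**Paper organization:** Section 2 fixes notation, and Section 3 gives the model and algorithm. Section 4 contains the counterexamples and the corrected theorems. Their proofs are in the supplementary material.

## 2 Notation and Preliminaries

For a tensor $\mathcal A$, write $\mathcal A(x,y,z)=\sum\mathcal A_{ijk}x_iy_jz_k$. The vector $\mathcal A(\mathbf I,y,z)$ leaves the first index free. The norms $\|\mathcal A\|$ and $\|\mathcal A\|_{\langle s\rangle}$ are the suprema of $|\mathcal A(x,y,z)|$ over unit vectors and over $s$-sparse unit vectors. For a matrix, $\|E\|_{\langle s\rangle}$ is the supremum of $\|E^\top x\|$ over $s$-sparse unit $x$, as in [IS]. The entrywise product is $\circ$, and $C$ denotes an absolute constant unless stated otherwise.

The map $\mathrm{Truncate}(u,s)$ keeps $s$ entries of largest magnitude. Let $\hat u=\mathrm{Truncate}(u,s)$, let $\bar u$ be $s$-sparse, and let $F$ be the union of their supports. Since $\hat u$ is a nearest $s$-sparse vector to the restriction $u_F$,

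$$\|\hat u-\bar u\|\le2\|u_F-\bar u\|\le 2\|u-\bar u\|.\tag{3}$$

For a unit vector $u^*$, a vector $u\neq0$ and $\tau>0$, expanding the squares gives

$$\big\|u/\|u\|-u^*\big\|\le\|u-\tau u^*\|\big/\sqrt{\tau\|u\|}.\tag{4}$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $B$ and with total variance at most $V$, has absolute value at most $\sqrt{2Vu}+Bu$ with probability at least $1-2\exp(-u)$.

## 3 Methodology

### 3.1 Model

We observe $P_\Omega(\mathcal T)$ and $M$, where $\mathcal T=\mathcal T^*+\mathcal E_T$, $M=M^*+\mathcal E_M$, and

$$\mathcal T^*=\sum_{r=1}^R\lambda_r^*\,a_r^*\otimes b_r^*\otimes c_r^*,\qquad M^*=\sum_{r=1}^R\sigma_r^*\,a_r^*v_r^{*\top}.$$

The factors are unit vectors and the weights are positive. Each index belongs to $\Omega$ independently with probability $p$, and $P_\Omega$ sets the other entries to zero.

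Let $\mathcal D$ be the indicator tensor of $\Omega$, and let $n\ge2$ be the largest dimension. Put $w_r^*=\sigma_r^*v_r^*$, and $w_r=\sigma_rv_r$ for the estimates. Factor matrices are written $A=[a_1,\dots,a_R]$, $W=[w_1,\dots,w_R]$, and so on.

### 3.2 Algorithm

Let $1/L$ be a known bound on the entries of the true tensor factors. Let $S_i$ clip each coordinate to $[-2/L,2/L]$ and then apply $\mathrm{Truncate}(\cdot,s_i)$.

To start, apply $S_1,S_2,S_3$ to the initial factors $a_r^0,b_r^0,c_r^0$ and normalize. A *sweep* performs the following block for $r=1,\dots,R$, always with the same $\Omega$.

1. Form $\mathrm{res}_T=P_\Omega(\mathcal T-\sum_{m\ne r}\lambda_ma_m\otimes b_m\otimes c_m)$ and $\mathrm{res}_M=M-\sum_{m\ne r}a_mw_m^\top$.
2. With entrywise division and $0/0=0$, set
$$\hat a=S_1\left(\frac{\lambda_r\,\mathrm{res}_T(\mathbf I,b_r,c_r)+\mathrm{res}_M\,w_r}{\lambda_r^2\,\mathcal D(\mathbf I,b_r\circ b_r,c_r\circ c_r)+\|w_r\|^2}\right),\qquad a_r\leftarrow\hat a/\|\hat a\|.\tag{5}$$
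3. Compute $\hat b$ and $\hat c$ by the same formula in modes 2 and 3, with $w_r$ replaced by $0$.
4. Set $b_r\leftarrow\hat b/\|\hat b\|$, $c_r\leftarrow\hat c/\|\hat c\|$, $\lambda_r\leftarrow\lambda_r\|\hat c\|$ and $w_r\leftarrow\mathrm{Truncate}(\mathrm{res}_M^\top a_r,s_v)$.

Without clipping, this is exactly a sweep of Algorithm 1 in [IS]. The proof in [IS] applies its Lemmas 5–7 as if the iterates had entries $O(1/L)$ and were independent of $\Omega$. Neither property is established there. Clipping supplies the first, and we do not need the second.

## 4 Theoretical Analysis

### 4.1 Counterexamples to the Original Statement

Let all dimensions and sparsity levels equal an even number $n\to\infty$. Let $f,g$ be orthonormal vectors with entries $\pm n^{-1/2}$. Put

$$f'=f\cos\theta+g\sin\theta,\qquad g'=g\cos\theta-f\sin\theta,\qquad \alpha=\|f'-f\|,$$

where $\theta=1/n$. The sampling condition of [IS] then reads

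$$p\ge \frac{CR^2\mu^3\lambda_{\max}^{*2}\log^2n}{(\lambda^*_{\min}+\sigma^*_{\min})^2\,n^{3/2}}.$$

The examples satisfy this condition and the other assumptions of [IS]. Their factors are orthonormal, with mass parameter $\mu=\sqrt2$. Their coupled decompositions are unique up to order and signs. Their starting errors and noise-to-signal ratios tend to zero.

**Example 1 (shared components).** Take $p=1/n$ and

$$\mathcal T^*=f\otimes f\otimes f+g\otimes g\otimes g,\qquad \mathcal T=f'\otimes f\otimes f+g'\otimes g\otimes g,$$

$$M=M^*=ff^\top+gg^\top=f'f'^\top+g'g'^\top.$$

Then $\|\mathcal E_T\|=\alpha$ and $\mathcal E_M=0$, so (1) promises error $O_p(\alpha/\sqrt n)$. But the rotated factors fit all the data exactly and are an admissible start. With probability tending to one, every slice contains an observation, and this start is then a fixed point of COSTCO. Its error stays equal to $\alpha$.

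The same data also arise from the rotated model with no noise, so **no estimator** satisfies (1) in both models. The matrix identifies the span of the $a_r^*$, but not a basis of it. In the proofs of Lemmas 3 and 4 of [IS], the corresponding first-order term $\langle v_m^*-v_m,v_r\rangle$ in $err_3$ is incorrectly given a small coefficient.

**Example 2 (non-shared components).** Take $R=p=1$, $\mathcal T=\mathcal T^*=f\otimes f\otimes f$, $M^*=ff^\top$ and $M=f'f^\top$. Substitution shows that

$$a=\frac{f+f'}{\|f+f'\|},\qquad b=c=v=f,\qquad\lambda=\sigma=\cos(\theta/2)$$

is a fixed point. Its weight error is positive, while the right side of (2) is zero.

**Example 3 (reveal probability).** Take $R=1$, no noise, $a^*=c^*=v^*=f$, $\lambda^*=1$, $\sigma^*=n^2$ and $p=n^{-4}$. Then $\Omega$ is empty with probability at least $1-1/n$. On that event the models $b^*=f$ and $b^*=f'$ give the same data, and they admit the same start. Yet (2) promises exact recovery in both.

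### 4.2 Case 1: Rank One, or a Matrix of Small Weight

**Assumption 1** (structure). The factors $a_r^*,b_r^*,c_r^*,v_r^*$ have at most $d_1,d_2,d_3,d_v$ nonzero entries, and $s_i\ge d_i$. Put $d=\max d_i$ and $s=\max s_i$. The entries of the tensor factors are bounded by $1/L=\mu/\sqrt d$. Distinct factors in one mode have absolute inner product at most $\zeta=c_0/\sqrt d$.

These conditions are all assumed in [IS]. Call a unit vector *flat* if its entries are bounded by $3/L$. Define

$$\|\mathcal E_T\|_\Omega=p^{-1/2}\sup|P_\Omega(\mathcal E_T)(x,y,z)|,$$

where $x,y,z$ are $s$-sparse unit vectors, at least two of them flat. Set

$$\kappa=\frac{\lambda^*_{\max}}{\lambda^*_{\min}},\qquad\Lambda^2=p\lambda_{\min}^{*2}+\sigma_{\min}^{*2},\qquad\vartheta=\frac{p\lambda_{\min}^{*2}}{\Lambda^2}.$$

The three statistical errors are

$$\xi_T=\frac{\|\mathcal E_T\|_\Omega}{\sqrt p\,\lambda^*_{\min}},\qquad\xi_M=\frac{\sqrt R\,\sigma^*_{\max}\|\mathcal E_M\|_{\langle s\rangle}}{\Lambda^2},$$

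$$\xi_S=\vartheta\xi_T+\xi_M=\frac{\sqrt p\,\lambda^*_{\min}\|\mathcal E_T\|_\Omega+\sqrt R\,\sigma^*_{\max}\|\mathcal E_M\|_{\langle s\rangle}}{p\lambda_{\min}^{*2}+\sigma_{\min}^{*2}}.$$

Below, $\eta>0$ is a sufficiently small absolute constant.

**Assumption 2** (reveal probability). $\gamma:=\sqrt{\log n/(pL^3)}\le\eta/(R\kappa)$.

Equivalently, $p\ge \eta^{-2}R^2\kappa^2\mu^3d^{-3/2}\log n$. This is the condition of [IS] with $\log n$ in place of $\log^2d$, and without the relaxation by $\sigma^*_{\min}$ that Example 3 refutes.

**Assumption 3** (initialization error). Let $\epsilon_0$ be the largest initial error of a factor or relative error of a weight. Then $\epsilon_0\le1/(100R\kappa)-\zeta/3$.

This is Assumption 3 of [IS]. Under (6) below, it also follows from their Assumption 7.

**Assumption 4** (signal-to-noise ratio). $\xi_T+\xi_M\le\eta/(R\kappa)$ and $\|\mathcal E_M\|_{\langle s\rangle}\le\eta\sigma^*_{\max}$.

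The first inequality replaces the $o(1)$ conditions of [IS] and keeps the noise within the region of contraction. The second is an additional requirement.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that*

$$(R-1)\,\sigma_{\max}^{*2}\le\eta\,p\lambda_{\min}^{*2}.\tag{6}$$

*With probability at least $1-n^{-9}$, the following bounds hold for every start and noise satisfying Assumptions 3 and 4, after every number $t\ge1$ of sweeps.*

- ***Shared components:***
$$\max_r\|a_r-a_r^*\|\le C\{(3/4)^t\epsilon_0+\xi_S\}.$$
- ***Non-shared components:***
$$\max_r\left\{\|b_r-b_r^*\|,\|c_r-c_r^*\|,\frac{|\lambda_r-\lambda_r^*|}{\lambda_r^*}\right\}\le C\{(3/4)^t\epsilon_0+\xi_T+\xi_M\}.$$

Condition (6) always holds at rank one. At rank two it is sharp up to a constant. To see this, multiply $M$ by any $\sigma>0$ in Example 1. The entries of $\mathcal E_T$ are $O(\alpha n^{-3/2})$, and with high probability each slice has $O(pn^2)$ observations. Hence $\xi_S=O(\vartheta\alpha)$, while the error is $\alpha$. The shared bound therefore fails whenever $\sigma^2/p\to\infty$.

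**Remark 1 (the original rates).** If $\|\mathcal E_T\|_\Omega$ and $\|\mathcal E_M\|_{\langle s\rangle}$ are both $O_p(\|\mathcal E_T\|_{\langle s\rangle})$, Theorem 1 gives exactly (1) and (2) after logarithmically many sweeps. For $R=1$, use $2\sqrt p\lambda^*\sigma^*\le\Lambda^2$. For $R\ge2$, use $\sqrt R\sigma^*_{\max}\le\sqrt p\lambda^*_{\min}$.

**Remark 2 (the sampled noise norm).** Let $\mu$ be bounded and let $\mathcal E_T$ be independent of $\Omega$. Lemma 4 gives the following comparisons.

- If $d\asymp n$, then $\|\mathcal E_T\|_\Omega=O_p(\|\mathcal E_T\|_{\langle s\rangle})$ for arbitrary noise. Here we also use $\|\mathcal E_T\|\le\lceil n/s\rceil^{3/2}\|\mathcal E_T\|_{\langle s\rangle}$.
- If $p\gtrsim\log n/d$, independent centered sub-Gaussian noise with variance proxy $\varsigma^2$ gives $\|\mathcal E_T\|_\Omega=O_p(\varsigma\sqrt{s\log n})$ at every sparsity level. This is the rate used in [IS].

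In the other cases, the bounds of Lemma 4 carry extra factors.

### 4.3 Case 2: Higher Rank and a Matrix of Large Weight

When (6) fails, Example 1 suggests measuring the shared error by the distance to the span of the true factors.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that (6) fails, and that*

$$s_1\ge\Big|\bigcup_r\operatorname{supp}a_r^*\Big|,\qquad s_v\ge\Big|\bigcup_r\operatorname{supp}v_r^*\Big|.$$

*There are $C',\eta'>0$, depending only on $R$, $\kappa$ and $\sigma^*_{\max}/\sigma^*_{\min}$, for which the following holds with probability at least $1-n^{-9}$. If $\gamma+\zeta+\epsilon_0+\xi_S/\vartheta\le\eta'$, then after $t\ge1/\vartheta$ sweeps:*

- ***Shared span:***
$$\max_r\operatorname{dist}(a_r,\operatorname{span}A^*)\le C'\{(1-\eta'\vartheta)^t\epsilon_0+\xi_S\}.$$
- ***Individual components:*** *the errors of $a_r,b_r,c_r$ and the relative errors of $\lambda_r$ are at most*
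$$C'\{(1-\eta'\vartheta)^t\epsilon_0+\xi_S/\vartheta\}.$$

The support conditions hold automatically in the dense model. The rescaled Example 1 attains the tensor term of $\xi_S/\vartheta$. We do not claim that its matrix term, the sweep count or the smallness condition is sharp.

# Supplementary Material

Section S.1 derives both theorems from a bound on one update. Section S.2 proves that bound. Section S.3 contains the probabilistic lemmas.

## S.1 Proof of Main Theorems

We work on the event of Lemma 2, so the arguments here and in Section S.2 are deterministic.

For the current estimates, let $\epsilon$ be the largest error of a tensor factor or relative error of a tensor weight. Let $\omega=\max_m\|w_m-w_m^*\|/\sigma^*_{\max}$. Call the state *regular* if the tensor factors are flat and $s$-sparse and $\epsilon\le1/(40R\kappa)$.

In a regular state, tensor factors of one mode with different indices, whether true or estimated, have absolute inner product at most

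$$\chi:=\zeta+2\epsilon\le0.08/(R\kappa).$$

Row sums of the Gram matrices give $\|A\|\le1.1$ and $\|W^*\|\le1.1\sigma^*_{\max}$.

For block $r$, put $\mathrm{res}_M^*=\mathrm{res}_M-\mathcal E_M$ and

$$\Lambda_r^2=p\lambda_r^2+\|w_r\|^2,\qquad\vartheta_r=\frac{p\lambda_r^2}{\Lambda_r^2},\qquad\tau_r=\frac{\lambda_r^*}{\lambda_r}\langle b_r^*,b_r\rangle\langle c_r^*,c_r\rangle.$$

Then $|\lambda_r\tau_r/\lambda_r^*-1|\le\epsilon^2$ and $|\tau_r-1|\le2\epsilon$. Define the *ideal update*

$$a^\circ=\vartheta_r\tau_ra_r^*+\mathrm{res}_M^*w_r/\Lambda_r^2.$$

**Lemma 1.** *In a regular state, every $s_1$-sparse $\bar a$ with $\|\bar a\|_\infty\le2/L$ satisfies*

$$\|\hat a-\bar a\|\le5R\kappa\chi\vartheta_r\epsilon+C\left\{\|a^\circ-\bar a\|+\gamma\vartheta_r\big(R\kappa\epsilon+\|\bar a-a_r^*\|\big)+\vartheta_r\xi_T+\frac{\|w_r\|\|\mathcal E_M\|_{\langle s\rangle}}{\Lambda_r^2}\right\}.$$

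*The same holds for $\hat b$ and $\hat c$, with the modes permuted and $w_r=0$.*

### S.1.1 Proof of Theorem 1

Consider a regular state with $\omega\le1/10$, and note that $5R\kappa\chi\le0.4$.

We use the following consequence of (4). Suppose a clipped vector is within $\delta\le1/20$ of $\tau u^*$, where $u^*$ is a unit vector and $\tau\ge4/5$. Its norm is then at least $3/4$. So its normalization is flat and lies within $4\delta/3$ of $u^*$.

**Step 1: Non-shared updates.** Here $\vartheta_r=1$, and the ideal update is $\tau_rc_r^*$, with $\tau_r$ taken in the appropriate mode. Using it as the comparison vector in Lemma 1 gives

$$\|\hat c-\tau_rc_r^*\|\le\epsilon/2+C\xi_T\le1/20,$$

and likewise for $\hat b$. The new relative weight error is at most $(1+\epsilon)\|\hat c-\tau_rc_r^*\|+\epsilon^2$. Thus the new $b_r,c_r$ are flat, and the new errors of $b_r,c_r,\lambda_r$ are at most

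$$\tfrac23\epsilon+C\xi_T.\tag{S1}$$

For the matrix factor,

$$\mathrm{res}_M^\top a_r-w_r^*=\sum_m\langle a_m^*-a_m,a_r\rangle w_m^*+\sum_{m\ne r}\langle a_m,a_r\rangle(w_m^*-w_m)+\mathcal E_M^\top a_r.$$

By (3), the new value of $\|w_r-w_r^*\|/\sigma^*_{\max}$ is at most

$$3\sqrt R\,\epsilon+\omega/5+2\|\mathcal E_M\|_{\langle s\rangle}/\sigma^*_{\max}\le1/10.\tag{S2}$$

This step does not use (6).

**Step 2: Shared update.** Condition (6) gives $\sigma^*_{\max}\le\Lambda$, with the case $R=1$ being immediate. The triangle inequality then gives $\Lambda_r\ge(1-\epsilon)\Lambda-\omega\sigma^*_{\max}\ge7\Lambda/8$. If $R\ge2$, both $\vartheta$ and $\vartheta_r$ are at least $1/2$. In either case, $\vartheta_r\le2\vartheta$.

Choose $\bar a=\tau a_r^*$, where $\tau=\vartheta_r\tau_r+\langle w_r^*,w_r\rangle/\Lambda_r^2$. Then

$$|\tau-1|\le2\epsilon+\tfrac32\,\omega\,\sigma_{\max}^{*2}/\Lambda^2\le1/5.$$

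The bounds on $\|A\|$ and $\|W^*\|$ give

$$\|a^\circ-\bar a\|=\Lambda_r^{-2}\Big\|\sum_{m\ne r}\big\{(a_m^*-a_m)w_m^{*\top}+a_m(w_m^*-w_m)^\top\big\}w_r\Big\|\le C\sqrt{R-1}\,\frac{\sigma_{\max}^{*2}}{\Lambda^2}(\epsilon+\omega).$$

Put $\psi=(\sqrt{R-1}+\gamma)\sigma_{\max}^{*2}/\Lambda^2$, so that $\sqrt R\,\psi\le3\eta$. Lemma 1 yields

$$\|\hat a-\tau a_r^*\|\le\vartheta_r(\epsilon/2+C\psi\omega+C\xi_T)+C\xi_M\le1/20.$$

Hence the new $a_r$ is flat, and for an absolute constant $C_1$ its error is at most

$$\vartheta_r\big(\tfrac23\epsilon+C_1\psi\omega+C\xi_T\big)+C\xi_M.\tag{S3}$$

**Step 3: Iteration.** Let $\beta=30C_1\psi$ and $e=\max\{\epsilon,\beta\omega\}$. For small $\eta$ we have $3\sqrt R\beta\le1/2$. Also $\beta\|\mathcal E_M\|_{\langle s\rangle}/\sigma^*_{\max}\le C\xi_M$. By (S1)–(S3), each newly updated quantity therefore contributes at most

$$0.7e+C_2(\xi_T+\xi_M)$$

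to $e$, for an absolute constant $C_2$. Set

$$B_t=\max\big\{\tfrac52(3/4)^t\epsilon_0,\ 20C_2(\xi_T+\xi_M)\big\}\le1/(40R\kappa).$$

Clipping does not increase the distance to a true factor. So (3) and (4) show that the initial state is regular, with $e\le B_0$ and $\omega\le2\epsilon_0$.

If $e\le B_t$ at the start of a sweep, every update in that sweep contributes at most $3B_t/4$. The state stays regular, $\omega$ stays at most $1/10$, and the sweep ends with $e\le B_{t+1}$. This proves the non-shared bound.

During sweep $t$ we have $e\le B_{t-1}$. Substituting this and $\vartheta_r\le2\vartheta$ into (S3) proves the shared bound. ∎

### S.1.2 Proof of Theorem 2

We show that the matrix residual settles quickly. After that, only the tensor moves the shared factors appreciably within their span.

Rescale $\mathcal T$ and $M$ together so that $\sigma^*_{\max}=1$. Constants in this proof may depend on $R$, $\kappa$ and $\sigma^*_{\max}/\sigma^*_{\min}$. Since (6) fails, $\Lambda\asymp1$ and $\|\mathcal E_M\|_{\langle s\rangle}=O(\xi_S)$. Also $\xi_T\le\xi_S/\vartheta$. Redefine

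$$e=\max\big\{\epsilon,\ \max_m\tan\angle(a_m,a_m^*),\ \omega/(6\sqrt R),\ K\xi_S/\vartheta\big\},$$

noting that each tangent dominates $\|a_m-a_m^*\|$.

We choose $K$ large, then $q$ small, and finally $\eta'$ small. We work under $\gamma+\zeta+e\le q$, which Step 3 verifies inductively. Implied constants do not depend on $q$.

In this range $\vartheta_r\asymp\vartheta$. By (S1) and (S2), the updates of $b_r,c_r,\lambda_r,w_r$ contribute at most $3e/4$. Lemma 1 with $\bar a=a_r^*$ gives $\hat a=a_r^*+O(e)$. Thus the states stay regular, and a sweep increases $e$ by at most a constant factor.

**Step 1: One block.** Let $N=M^*-AW^\top$, so that $\|N\|=O(e)$. Let $\Pi$ and $\Gamma$ be the orthogonal projections onto the spans of $A^*$ and $W^*$. Since $\Pi^\perp N=-\Pi^\perp AW^\top$ and $N\Gamma^\perp=-AW^\top\Gamma^\perp$,

$$\|\Pi^\perp A\|+\|\Gamma^\perp W\|=O(\|N\|),\qquad\Pi^\perp N\Gamma^\perp=O(q\|N\|).\tag{S4}$$

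Write $\Delta=q(\|N\|+\vartheta e)+\xi_S$ and

$$a^M=\mathrm{res}^*_Mw_r/\|w_r\|^2=a_r+Nw_r/\|w_r\|^2.$$

Then $a^\circ=\vartheta_r\tau_ra_r^*+(1-\vartheta_r)a^M$. By (S4),

$$\Pi^\perp a^M=-\sum_{m\ne r}\Pi^\perp a_m\langle w_m,w_r\rangle/\|w_r\|^2=O(\Delta).$$

The vector $\Pi a^\circ$ equals $a_r^*$ plus a combination of the $a_m^*$ with coefficients $O(q)$. It is therefore $s_1$-sparse, with entries bounded by $2/L$. Lemma 1 with $\bar a=\Pi a^\circ$ gives

$$\hat a=\vartheta_r\tau_ra_r^*+(1-\vartheta_r)\Pi a^M+O(\Delta).\tag{S5}$$

Use primes for the updated values. By (S4), $\mathrm{res}_M^\top a_r'$ is within $O(\Delta)$ of the span of $W^*$, whose elements are $s_v$-sparse. So truncation changes it by $O(\Delta)$, and $w_r'=\mathrm{res}_M^{*\top}a_r'+O(\Delta)$. Since $\hat a$ is parallel to $a_r'$,

$$\begin{aligned}N'&=(\mathbf I-a_r'a_r'^\top)(\mathrm{res}_M^*-\hat aw_r^\top)+O(\Delta)\\&=(\mathbf I-a_r'a_r'^\top)\big\{N(\mathbf I-v_rv_r^\top)+(a^M-\hat a)w_r^\top\big\}+O(\Delta).\end{aligned}$$

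By (S5), $a^M-\hat a=\vartheta_r(a^M-\tau_ra_r^*)+O(\Delta)$. Put $P_r=\mathbf I-a_r^*a_r^{*\top}$ and $Q_r=\mathbf I-v_r^*v_r^{*\top}$. Replacing $a_r'$ and $v_r$ by the true vectors costs $O(\Delta)$, so

$$N'=P_rNQ_r+P_rg_rv_r^{*\top}+O(\Delta)\quad\text{for some }g_r=O(\vartheta e).\tag{S6}$$

**Step 2: One cycle.** Let $e_t$ be the value of $e$ after sweep $t$. Let $\nu_t$ be the largest value of $\|N\|$ at the start of a block of sweep $t$. For $t\ge2$, we may use the common value

$$\Delta=q(\nu_{t-1}+\nu_t+\vartheta e_{t-2})+\xi_S$$

throughout sweeps $t-1$ and $t$.

Apply (S6) to the $R$ consecutive blocks beginning with block $r$ of sweep $t-1$. The product of all the $P_m$, in any order, is $\Pi^\perp+O(q)$. The product of all the $Q_m$ is $\Gamma^\perp+O(q)$. By (S4), the initial residual thus contributes $O(\Delta)$.

Also $v_m^{*\top}Q_l=v_m^{*\top}+O(q)$ for $l\ne m$, and the oldest vector $g_r$ is multiplied by every $P_m$. Hence, at the start of block $r$ of sweep $t$,

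$$N=\Pi^\perp g_rv_r^{*\top}+\sum_{m\ne r}\tilde g_mv_m^{*\top}+O(\Delta),\qquad g_r,\tilde g_m=O(\vartheta e_{t-2}).\tag{S7}$$

Taking norms and absorbing the term $q\nu_t$ gives

$$\nu_t=O(q\nu_{t-1}+\vartheta e_{t-2}+\xi_S),\qquad\Delta=O(q\nu_{t-1}+q\vartheta e_{t-2}+\xi_S).\tag{S8}$$

Equation (S7) also gives $\Pi Nw_r=O(\Delta)$. We may therefore replace $\Pi a^M$ by $\Pi a_r$ in (S5). Comparing components along and orthogonal to $a_r^*$, and using $\tau_r\ge1/2$, we obtain

$$\tan\angle(a_r',a_r^*)\le(1-\vartheta_r/2)\tan\angle(a_r,a_r^*)+O(\Delta).$$

Thus $e\le e_{t-1}+O(\Delta)$ throughout sweep $t$. The other updates contribute at most three quarters of this. Multiplying the term $K\xi_S/\vartheta$ by $1-\vartheta$ changes it by only $O(\xi_S)$. So, for a constant $0<\eta_1\le1/4$,

$$e_t\le(1-\eta_1\vartheta)e_{t-1}+O(\Delta).\tag{S9}$$

**Step 3: Iteration.** Put $\Phi_t=e_t+q^{1/2}\nu_t+q^{1/4}\vartheta e_{t-1}$ and $\varrho=1-\eta_1\vartheta/2$. For small $q$, (S8) and (S9) give

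$$\Phi_t\le\varrho\,\Phi_{t-1}+O(\xi_S).$$

Since $\Phi_1=O(\epsilon_0+\xi_S/\vartheta)$, we get $e_t=O(\varrho^t\epsilon_0+\xi_S/\vartheta)$. For small $\eta'$, this keeps $\gamma+\zeta+e\le q$ during the next sweep. This closes the induction and proves the bound on individual components.

Substituting into (S8) gives $\nu_t\le\nu_{t-1}/4+O(\varrho^t\epsilon_0+\xi_S)$. Hence

$$\nu_t=O(\varrho^t\epsilon_0+\xi_S+4^{-t}\xi_S/\vartheta),$$

and $4^{-t}\le\vartheta$ when $t\ge1/\vartheta$. Finally, (S5) gives $\|\Pi^\perp a_r'\|=O(\Delta)$. Together with (S8), this proves the bound on the shared span. ∎

## S.2 Proof of Lemma 1

Let $y$ and $D$ be the numerator and denominator in (5). Let $x$ be the clipped quotient, restricted to $\operatorname{supp}\hat a\cup\operatorname{supp}\bar a$, and put $h=x-\bar a$. Then $h$ is $2s$-sparse, and $\|\hat a-\bar a\|\le2\|h\|$ by (3).

Clipping projects onto an interval containing $\bar a_i$. So $h_i(y_i-D_ix_i)\ge0$ for every $i$. This includes the case $D_i=0$, where $y_i=0$. Summing over $i$ gives

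$$0\le\lambda_r\,P_\Omega(\mathcal Z+\mathcal E_T)(h,b_r,c_r)+\big\langle h,\ \mathrm{res}_Mw_r-\|w_r\|^2x\big\rangle,\tag{S10}$$

where

$$\mathcal Z=\mathcal T^*-\lambda_rx\otimes b_r\otimes c_r-\sum_{m\ne r}\lambda_ma_m\otimes b_m\otimes c_m.$$

*Sampling.* Pair each rank-one term of $\mathcal T^*$ with its estimate. Apply Lemma 2 to each pair, with first factor $\lambda_ma_m/\lambda_m^*$ for $m\ne r$ and $\lambda_rx/\lambda_r^*$ for $m=r$. This yields

$$P_\Omega(\mathcal Z)(h,b_r,c_r)\le p\,\mathcal Z(h,b_r,c_r)+Cp\lambda_r\gamma\big(R\kappa\epsilon+\|\bar a-a_r^*\|+\|h\|\big)\|h\|.$$

*Signal.* We have $\mathcal Z(\mathbf I,b_r,c_r)=\lambda_r(\tau_ra_r^*-x)+g$, where

$$g=\sum_{m\ne r}\big\{\lambda_m^*\langle b_m^*,b_r\rangle\langle c_m^*,c_r\rangle a_m^*-\lambda_m\langle b_m,b_r\rangle\langle c_m,c_r\rangle a_m\big\}.$$

In each summand, the two products of inner products differ by at most $2\chi\epsilon$ and have magnitude at most $\chi^2$. Also $\|\lambda_m^*a_m^*-\lambda_ma_m\|\le2\lambda_m^*\epsilon$. Therefore

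$$\|g\|\le2R\lambda^*_{\max}\chi(1+\chi)\epsilon\le2.25\,\lambda_rR\kappa\chi\epsilon.$$

*Noise.* Split $h$ into two $s$-sparse vectors with disjoint supports. The noise terms in (S10) then total at most

$$\sqrt2\,\|h\|\big(\sqrt p\,\lambda_r\|\mathcal E_T\|_\Omega+\|w_r\|\|\mathcal E_M\|_{\langle s\rangle}\big).$$

The terms of (S10) that remain add up to

$$\Lambda_r^2\langle h,a^\circ-x\rangle\le\Lambda_r^2\|h\|\big(\|a^\circ-\bar a\|-\|h\|\big).$$

We may assume $h\neq0$. Dividing by $\Lambda_r^2\|h\|$ gives

$$\|h\|\le\|a^\circ-\bar a\|+2.25R\kappa\chi\vartheta_r\epsilon+C\gamma\vartheta_r\big(R\kappa\epsilon+\|\bar a-a_r^*\|+\|h\|\big)+C\vartheta_r\xi_T+\frac{\sqrt2\|w_r\|\|\mathcal E_M\|_{\langle s\rangle}}{\Lambda_r^2}.$$

For small $\eta$, the coefficient of $\|h\|$ on the right is at most $1/10$. Absorb that term and multiply by two. The argument allows $w_r=0$, so it also applies to the other modes. ∎

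## S.3 Auxiliary Lemmas

Assumptions 1 and 2 are in force. They imply $\gamma\le1$, $1\le L\le\sqrt d$, $R\le n$ and $p\ge n^{-3/2}$. Put $\mathcal W_{ijk}=\mathcal D_{ijk}/p-1$, so that

$$p^{-1}P_\Omega(x\otimes y\otimes z)(h,b,c)=(x\otimes y\otimes z)(h,b,c)+\mathcal W(x\circ h,y\circ b,z\circ c).$$

**Lemma 2.** *With probability at least $1-n^{-9}$, the following holds for all $m,r$ and all $\epsilon\in[0,1]$. If $b,b',c,c'$ are flat and within $\epsilon$ of $b_m^*,b_r^*,c_m^*,c_r^*$ respectively, and $\|x\|_\infty\le4/L$, then every $h$ satisfies*

$$\big|\mathcal W(x\circ h,b\circ b',c\circ c')-\mathcal W(a_m^*\circ h,b_m^*\circ b',c_m^*\circ c')\big|\le C\gamma(\epsilon+\|x-a_m^*\|)\|h\|.$$

*The same holds with the modes permuted.*

We deduce this from a bound over the polytopes

$$\mathcal K_I=\{x:\|x\|_1\le1,\ \|x\|_\infty\le1/I\},\qquad I\ge1.$$

Call the deterministic vectors $a_m^*\circ a_r^*$, $b_m^*\circ b_r^*$ and $c_m^*\circ c_r^*$ *anchors*. They lie in $\mathcal K_{L^2}$. Put $\phi(u)=\sqrt u+u$.

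**Lemma 3.** *With probability at least $1-n^{-9}$,*

$$|\mathcal W(x,y,z)|\le C\phi\left(\frac{H\log n}{pIJK}\right)$$

*for all real $H,I,J,K\ge1$ and all $(x,y,z)\in\mathcal K_I\times\mathcal K_J\times\mathcal K_K$ such that each argument either has index at most $H$ or is an anchor with index $L^2$.*

**Proof.** For a fixed triple, the summands of $\mathcal W(x,y,z)$ are bounded by $1/(pIJK)$. Their total variance is at most $\|x\|^2\|y\|^2\|z\|^2/p\le1/(pIJK)$. By Bernstein's inequality, the stated bound fails with probability at most $2n^{-C_3H}$. We can make $C_3$ as large as we wish by increasing $C$.

Rounding down lets us take $H$ and the indices of the non-anchors to be integers, at the cost of a constant factor. For integer $I$, a vertex of $\mathcal K_I$ has at most $I$ nonzero entries, each equal to $\pm1/I$. So there are at most $(2n+1)^I$ vertices.

By trilinearity, it suffices to check vertices and anchors. For a given $H$, there are at most $\{H(2n+1)^H+R^2\}^3\le n^{C_4H}$ such triples. Take $C_3=C_4+11$ and sum over $H\ge1$. ∎

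**Proof of Lemma 2.** We may assume $\|h\|=1$ and, by taking a limit, $\epsilon>0$. Write

$$b\circ b'=y^*+y,\qquad c\circ c'=z^*+z,$$

with anchors $y^*=b_m^*\circ b_r^*$ and $z^*=c_m^*\circ c_r^*$. From $y=(b-b_m^*)\circ b'+b_m^*\circ(b'-b_r^*)$ we get $\|y\|_1\le2\epsilon$ and $\|y\|_\infty\le4\epsilon/L$. Flatness also gives $\|y\|_\infty\le10/L^2$. The same bounds hold for $z$. With $J=\max\{L,\epsilon L^2\}$, it follows that

$$y,z\in10\epsilon\,\mathcal K_J\subseteq10\epsilon\,\mathcal K_L,\qquad x\circ h\in(4+\|x\|)\mathcal K_L.$$

For $u\in\mathcal K_L$, Lemma 3 with $H=L$ and then with $H=J$ gives

$$|\mathcal W(u,y,z^*)|+|\mathcal W(u,y^*,z)|\le C\epsilon\,\phi(\gamma^2)\le C\gamma\epsilon,$$

$$|\mathcal W(u,y,z)|\le C\epsilon^2\phi(\gamma^2/\epsilon)\le C\gamma\epsilon.$$

In each of the two terms in the lemma, we can therefore replace the last two arguments by $y^*,z^*$. The total cost is at most $C\gamma\epsilon(1+\|x\|)\le C\gamma(\epsilon+\|x-a_m^*\|)$.

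What remains is $\mathcal W((x-a_m^*)\circ h,y^*,z^*)$. Its first argument lies in $\|x-a_m^*\|\mathcal K_1$. Lemma 3 with $H=1$ bounds it by $C\gamma\|x-a_m^*\|$. ∎

The last lemma is used only for the comparisons in Remark 2.

**Lemma 4.** *Let $\mathcal E_T$ be independent of $\Omega$, and put $\rho=s\log n/L^2$.*

*(a) $\|\mathcal E_T\|_\Omega=O_p(nL^{-2}\|\mathcal E_T\|)$.*

*(b) $\|\mathcal E_T\|_\Omega=O_p(\sqrt\rho\,\|\mathcal E_T\|_{\langle s\rangle}+\rho\|\mathcal E_T\|_\infty/\sqrt p)$, where $\|\cdot\|_\infty$ is the largest absolute entry.*

*(c) If the entries are independent, centered and sub-Gaussian with variance proxy $\varsigma^2$, then*

$$\|\mathcal E_T\|_\Omega=O_p\Big(\varsigma\sqrt{s\log n}\,\sqrt{1+\log n/(pL^2)}\Big).$$

**Proof.** Write $\mathcal Y=P_\Omega(\mathcal E_T)$. In (a) and (b), condition on $\mathcal E_T$.

(a) Every fiber of $\mathcal E_T$ has norm at most $\|\mathcal E_T\|$. So, for fixed $y,z$,

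$$\mathbb E\|\mathcal Y(\mathbf I,y,z)\|^2=p^2\|\mathcal E_T(\mathbf I,y,z)\|^2+p(1-p)\sum_{j,k}y_j^2z_k^2\|(\mathcal E_T)_{:jk}\|^2\le p\|\mathcal E_T\|^2\|y\|^2\|z\|^2.\tag{S11}$$

The same holds in the other modes. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for independent bounded processes $X_k(\cdot)$ and independent random signs $\varepsilon_k$,

$$\mathbb E\sup\sum_k|X_k|\le\sup\sum_k\mathbb E|X_k|+4\,\mathbb E\sup\Big|\sum_k\varepsilon_kX_k\Big|.$$

Let $x$ range over the Euclidean unit ball, and let $y,z$ range over the $\ell_\infty$ unit balls. The supremum of $|\mathcal Y(x,y,z)|$ over $z$ is a sum of absolute values, one for each of the independent slices.

Apply the inequality to this sum, and then in the same way to the supremum over $y$. Put $B=n\sqrt p\|\mathcal E_T\|$. By Cauchy–Schwarz and (S11),

$$\mathbb E\sup_{x,y,z}|\mathcal Y(x,y,z)|\le B+4\,\mathbb E\sup_{x,y}|\mathcal Y(x,y,\varepsilon)|\le5B+16\,\mathbb E\|\mathcal Y(\mathbf I,\varepsilon',\varepsilon)\|\le21B.$$

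Rescale $y$ and $z$ by $3/L$, sum over the three choices of mode, and apply Markov's inequality.

(b) The triples defining $\|\mathcal E_T\|_\Omega$ have an $n^{-3}$-net of size at most $n^{Cs}$. Passing to the net changes the supremum of $|\mathcal Y|$ by at most $3n^{-3/2}\|\mathcal E_T\|_\infty\le3\sqrt p\|\mathcal E_T\|_\infty$.

For a fixed triple, $|\mathbb E\mathcal Y(x,y,z)|\le p\|\mathcal E_T\|_{\langle s\rangle}$. The centered summands are bounded by $9L^{-2}\|\mathcal E_T\|_\infty$. Summing first along the support of a flat vector bounds the variance by $9pL^{-2}\|\mathcal E_T\|_{\langle s\rangle}^2$. Apply Bernstein's inequality with $u=Cs\log n$ and a union bound.

(c) Use the same net, noting that $\|\mathcal E_T\|_\infty=O_p(\varsigma\sqrt{\log n})$. Given $\Omega$, the variable $\mathcal Y(x,y,z)$ is sub-Gaussian with variance proxy

$$p\varsigma^2\{1+\mathcal W(x\circ x,y\circ y,z\circ z)\}.$$

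Lemma 3, with indices $1,L^2,L^2$ and $H=L^2$, bounds this by $Cp\varsigma^2\{1+\log n/(pL^2)\}$. A union bound over the net completes the proof. ∎
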